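# Beyond Scalar Networks, Gradient Descent Can Drive the Gradient Flow Solution Along Any Vector Field

Claude

*Autonomous unpublished manuscript*

## Abstract

Kreisler, Nacson, Soudry and Carmon (2023) proved that gradient descent (GD) on scalar networks monotonically decreases the sharpness of the gradient flow solution (GFS). They observed the same behavior in the squared regression model. We show that their theorem does not extend to that model, even eventually, on average, or up to a constant factor. Given any continuous vector field that does not point out of a ball, we construct a data set on which GD with constant step size $\eta$ moves the GFS along that field for all time, with arbitrarily small velocity error. The GFS sharpness can trace any periodic profile between $2/\eta$ and $4/\eta$ while the Hessian at the GFS has a single unstable eigenvalue. With two unstable eigenvalues, it can rise and fall by any factor. The examples persist on open sets of data, step sizes and initializations, and no weight ever changes sign. With only one sample, in contrast, we prove monotonicity.

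## 1 Introduction

When the step size $\eta$ is small, the loss certifies that GD makes progress. This certificate is lost once the sharpness (the top eigenvalue of the Hessian) reaches $2/\eta$. Neural networks commonly train in this regime, called the edge of stability (EoS), where both the loss and the sharpness oscillate (Cohen et al., 2021).

Kreisler et al. (2023) proposed a replacement. Let $S_{\rm GF}(w)$ be the limit of gradient flow (GF) on the loss $\mathcal L$, started at $w$.

**Definition 1.1** (Kreisler et al., 2023). The GFS of $w$ is $S_{\rm GF}(w)$, and the GFS sharpness is $\phi(w)=\lambda_{\max}\big(\nabla^2\mathcal L(S_{\rm GF}(w))\big)$.

For scalar linear networks, they proved that GD never increases $\phi$ on an invariant set where $\phi\le2\sqrt2/\eta$ and the weights keep their signs. Their experiments show essentially the same monotonicity in the squared regression model and in practical networks, and they suggest extending the theory. This raises the question:

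> *Beyond scalar networks, does GD constrain the long-run motion of the GFS at all?*

We show that in the squared regression model this motion can reproduce arbitrary finite-dimensional dynamics.

**Why is one bad step not enough?** Kreisler et al. already report small increases of $\phi$ early in training. An example with one such step would leave the substance of their proposal intact. The GFS sharpness might still decrease after a transient, after time averaging, or up to a constant factor. It might also decrease whenever the GFS has only one unstable direction. Our examples rule out each of these statements.

The **main contributions** are:

1. We prove that GD can steer the GFS along a prescribed vector field forever, with $\eta\phi$ close to a prescribed function of the position. One unstable eigenvalue suffices for any function with values in $(2,4)$, which covers the whole unstable range of the scalar theorem (Theorem 3.3).
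2. We show that two unstable eigenvalues allow an arbitrarily large range (Theorem 3.4). Thus $\phi$ can grow by any given factor infinitely often (Corollary 3.5).
3. We prove that monotonicity does extend to squared regression with one sample (Proposition 3.6).

## 2 Related Work

**Local results for general losses.** Arora et al. (2022) and Damian et al. (2023) relate oscillation at the EoS to sharpness reduction. MacDonald et al. (2025) and MacDonald and Vidal (2026) derive normal forms in which GD performs Riemannian descent on the sharpness along the manifold of minima. Those normal forms hold near flat minima, for step sizes near the threshold. Our results show that this descent property does not hold globally. Litman (2026) characterizes period-two orbits as critical points of a functional, which helps explain our use of period four (Section 4).

**Results for linear networks.** Beneventano and Woodworth (2025) prove that GD reaches flatter minima than GF in shallow networks with one input and one output. Cycles and chaos in factorization problems are studied by Chen and Bruna (2023), Ghosh et al. (2025), Liang and Montúfar (2025) and Hofmann (2026). Complicated iterates alone say little about the GFS, since the scalar theorem holds even where GD appears chaotic.

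**Universality and borrowed tools.** Welper (2020) designs a network on which GD executes a Turing machine. In our work the model and loss are standard, and we choose only the data and initialization. Embedding arbitrary dynamics in population models goes back to Smale (1976). Our Lemma 3.11 adapts recurrent network approximation (Funahashi and Nakamura, 1993) and the density argument of Leshno et al. (1993). We also use lazy scaling (Chizat et al., 2019), and the idea, familiar from optical binding, that oscillators driven out of phase exert non-reciprocal average forces (Rieser et al., 2022).

Apart from Kreisler et al. (2023), whose quasistatic viewpoint we adopt, the closest works are Even et al. (2023) and Sanyal et al. (2026). They describe the solution selected by GD in this model through accumulated discretization errors. The latter show that these errors can favor sharper solutions, particularly early in training. Compared with these works, we prescribe the motion of the GFS itself, and we do so for all time within the oscillatory phase.

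## 3 Analysis of the Squared Regression Model

### 3.1 Preliminaries

**Notation.** Let $B$ be the closed unit ball in $\mathbb R^k$. Squares, roots and logarithms of vectors act elementwise. We write a real 4-periodic sequence as $\xi_t=\sum_{\omega^4=1}\hat\xi(\omega)\omega^t$ and denote its mean by $\langle\xi\rangle$, so that
$$\langle\xi^2\rangle=\hat\xi(1)^2+\hat\xi(-1)^2+2|\hat\xi(\mathrm i)|^2.$$
A cycle is *stable* if its Jacobian over one period has spectral radius below 1.

The model has weights $w=(u_+,u_-)\in\mathbb R^{2d}$, predictor $\beta(w)=u_+^2-u_-^2$, and loss $\mathcal L=\frac1{2N}\|X\beta-y\|^2$. After multiplying $(X,y)$ by $\sqrt{2\eta/N}$, the function $\eta\mathcal L$ takes the form $\frac14\|r\|^2$ with $r=X\beta-y$. All proofs use this normalization. Let $x_i\in\mathbb R^N$ be the *columns* of $X$. A GD step is
$$u_{\pm,i}\mapsto u_{\pm,i}(1\mp x_i\cdot r).\tag{1}$$
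At zero loss, the nonzero eigenvalues of $\eta\nabla^2\mathcal L$ are those of
$$H=2\sum_i(u_{+,i}^2+u_{-,i}^2)\,x_ix_i^\top.$$
We call an eigenvalue of $H$ *unstable* if it is at least 2. When $u_-=0$, we put $m=u_+^2$, and (1) becomes
$$m_i\mapsto m_i(1-x_i\cdot r)^2,\qquad r=Xm-y.\tag{2}$$

We need two standard facts about GF (proof in Appendix A).

**Lemma 3.1.**
1. If $m,m^*>0$, $Xm^*=y$ and $\log m^*-\log m\perp\ker X$, then $S_{\rm GF}(\sqrt m,0)=(\sqrt{m^*},0)$.
2. If GF from $w$ converges to a zero-loss point with $H\succ0$, then the same holds for all nearby $(X,y,w)$, and $S_{\rm GF}$ is continuous in $(X,y,w)$ there.

### 3.2 Main Results

Throughout, $V:B\to\mathbb R^k$ is continuous with $V(z)\cdot z\le0$ on the unit sphere, and $\Phi:B\to(2,\infty)$ is continuous.

**Definition 3.2** (Simulation). A GD run $w^{(t)}$ *$\varepsilon$-simulates $(V,\Phi)$ from $z_0$*, with time scale $\tau$ and affine readout $Z:\mathbb R^d\to\mathbb R^k$, if there is a piecewise linear curve $z:[0,\infty)\to B$ with
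$$\|z(0)-z_0\|\le\varepsilon,\qquad\|\dot z-V(z)\|\le\varepsilon\ \text{ a.e.},$$
such that for every $t\ge0$:
1. $\|Z(\beta(S_{\rm GF}(w^{(t)})))-z(\tau t)\|\le\varepsilon$.
2. $|\eta\phi(w^{(t)})-\Phi(z(\tau t))|\le\varepsilon$.
3. No weight changes sign, and $\|w^{(t+4)}-w^{(t)}\|\le\varepsilon\|w^{(t+1)}-w^{(t)}\|$.

**Theorem 3.3.** Suppose $\max\Phi-\min\Phi<2$. For all $\eta,\varepsilon>0$ there are a data set, a time scale $\tau\in(0,\varepsilon)$ and a readout $Z$ with the following property. For every $z_0\in B$ there is an initialization for which:
1. The GD iterates are bounded and $\varepsilon$-simulate $(V,\Phi)$ from $z_0$.
2. For every $t$, the Hessian at $S_{\rm GF}(w^{(t)})$ has exactly one unstable eigenvalue.

Both statements persist under all sufficiently small perturbations of the data, the step size and the initialization.

**Theorem 3.4.** If instead $\min\Phi\ge5/2$, with no restriction on $\max\Phi$, then the same conclusions hold with exactly two unstable eigenvalues.

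Choosing a field with a limit cycle gives the following.

**Corollary 3.5.** Let $\Psi$ be continuous and $2\pi$-periodic, with all values in $(2,4)$ or all values in $[5/2,\infty)$. For all $\eta,\varepsilon>0$ there are a data set, $\tau\in(0,\varepsilon)$ and a nonempty open set of initializations such that each run has phases $\vartheta_t$ with
$$|\eta\phi(w^{(t)})-\Psi(\vartheta_t)|\le\varepsilon,\qquad|\vartheta_{t+1}-\vartheta_t-\tau|\le\varepsilon\tau\qquad\text{for all }t\ge0.$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Apply the theorems with accuracy $\varepsilon'=\min\{\varepsilon/4,1/8\}$, starting point $z_0=1/2$, and
$$V(z)=(\mathrm i+1-4|z|^2)z,\qquad\Phi(z)=\Psi(0)+\min\{1,4|z|\}\,(\Psi(\arg z)-\Psi(0)).$$
The radial component of $V$ at $|z|=1/4$ is $3/16>\varepsilon'$. Hence $|z|>1/4$ forever, and the angular velocity is within $4\varepsilon'$ of 1. Let $\vartheta_t$ be the continuously lifted argument of $z(\tau t)$. ∎

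For example, $\eta\phi$ can travel between 2.01 and 2.8 forever with one unstable eigenvalue. The rising phases can be arbitrarily long, so no fixed averaging window restores monotonicity. Also, $\phi(w^{(t)})$ is the final sharpness obtained by switching to an infinitesimal step at time $t$. A longer large-step phase can therefore make the final solution sharper by any factor.

Such examples need more than one sample.

**Proposition 3.6.** Let $N=1$ and $X\neq0$. If all weights are nonzero and a GD step preserves their signs, then that step does not increase $\phi$.

### 3.3 Toward the Proof of Theorems 3.3 and 3.4

The construction has two features that oscillate nonlinearly. One is a *clock* of period four, and the other is a *display* that carries the top eigenvalue. All remaining features have small columns and large weights, so they respond almost linearly and drift slowly. The clock drives them at different phases, which makes their averaged interactions asymmetric.

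We first describe the system with its slow variables frozen.

**Definition 3.7** (Template). A template consists of:
- a basis of $\mathbb R^N$ made of vectors $x_1,x_2$, orthonormal vectors $e_l$, and vectors $\nu_1,\dots,\nu_n$;
- numbers $h_l>0$ and vectors $b_j=\sum_lb_{jl}e_l$ for $j\le n$;
- a compact box $\Omega\subset(0,\infty)^n$ and affine functions $a_o(p)=a_o^0-\frac12\sum_j\gamma_{oj}p_j$, $o=1,2$, that are positive on $\Omega$.

Let $E={\rm span}\{e_l,\nu_j\}$ and
$$M(p)=\sum_lh_le_le_l^\top+\sum_jp_j(\nu_j\nu_j^\top+b_jb_j^\top).$$
The *frozen map* acts on the fast coordinates $(m_1,m_2,\zeta)\in\mathbb R^2\times E$ by
$$m_o\mapsto m_o(1-x_o\cdot r)^2,\qquad\zeta\mapsto\zeta-M(p)r,\qquad r=\sum_o(m_o-a_o(p))x_o+\zeta.\tag{3}$$
The template is *admissible* if (3) has a stable 4-periodic orbit, depending smoothly on $p\in\Omega$, on which $m_o>0$ and $0<|x_o\cdot r|<1$.

For an admissible template, average over this orbit to define
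$$F_j(p)=-\Big\langle2\sum_o\gamma_{oj}\,x_o\cdot r+(\nu_j\cdot r)^2+(b_j\cdot r)^2\Big\rangle.\tag{4}$$
With $\Gamma_{jj'}=\sum_lb_{jl}b_{j'l}/h_l$, also define
$$U(p)=({\rm diag}(1/p)+\Gamma)^{-1}F(p),\qquad H^*(p)=2\sum_oa_o(p)x_ox_o^\top+M(p).$$

A template and a small number $\alpha>0$ give a data set with $d=N+n$. Its columns and labels are
$$x_1,\quad x_2,\quad\alpha^2e_l,\quad x_j^\pm=\alpha(b_j\pm\nu_j)+\alpha^2\sum_o\gamma_{oj}x_o;\qquad y=\sum_oa_o^0x_o+\sum_l\frac{h_l}{2\alpha^2}e_l.\tag{5}$$
Write $\zeta=\sum_l\zeta_le_l+\sum_j\zeta'_j\nu_j$. We parametrize the squared weights of the columns $\alpha^2e_l$ and $x_j^\pm$ by
$$m_l^{\rm e}=\frac{h_l-\alpha\sum_jb_{jl}p_j+2\alpha^2\zeta_l}{2\alpha^4},\qquad m_j^\pm=\frac{p_j\pm2\alpha\zeta'_j}{4\alpha^2}.\tag{6}$$
Then $(m_1,m_2,\zeta,p)$ are affine coordinates for $m\in\mathbb R^d$. Substitution shows that $Xm-y$ is exactly the residual $r$ in (3).

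The next lemma shows that the GFS follows $U$ (proof in Appendix B).

**Lemma 3.8.** Fix an admissible template and a compact $P'\subset{\rm int}\,\Omega$. Let $m^{(t)}$ obey (2) up to an error of norm at most $\alpha^3$ per step, with fast coordinates starting within $\alpha$ of the periodic orbit. For small $\alpha$, the following hold uniformly in $t$ as long as the slow coordinate $p_t$ stays in $P'$.
1. The fast coordinates are within $O(\alpha)$ of the orbit for $p_t$, and $p_{t+1}-p_t=O(\alpha)$.
2. GF from $(\sqrt{m^{(t)}},0)$ converges to a zero-loss point with slow coordinate $p_t^*=p_t+O(\alpha)$. There, $H=H^*(p_t^*)+O(\alpha)\succ0$.
3. $p^*_{t+4}-p_t^*=4\alpha^2U(p_t^*)+O(\alpha^3)$.
4. $\sqrt{m^{(t+4)}}-\sqrt{m^{(t)}}=O(\alpha)$.

The clock comes from the second period doubling of a one-weight model (proof in Appendix C).

**Lemma 3.9.** For some $a\in(1,5/4)$, the map $m\mapsto m(1+a-m)^2$ has a stable 4-cycle $a+\xi_t>0$ with $0<|\xi_t|<1$, $\langle\xi\rangle<0$ and $\hat\xi(\mathrm i)\ne0$.

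Fix this cycle and set
$$\psi(s)=\frac{4\hat\xi(-1)^2}{(2-s)^2}+\frac{4|\hat\xi(\mathrm i)|^2}{1+(1-s)^2}.$$
A *network field* is a vector field of the form
$$W_j(p)=p_j\big(c_j+(Ap)_j-\sigma_j^2\psi(p_j)\big),\qquad\sigma_n=0.$$
Our key lemma realizes every such field, with **no symmetry assumption on $A$** (proof in Appendix D).

**Lemma 3.10.** Let $\Phi$ be as in Theorem 3.3 (respectively 3.4), and let $\varepsilon>0$. There are a compact interval $J\subset(0,2)$ and continuous maps $\Theta:B\to{\rm int}\,J$ and $\Lambda:J\to\mathbb R$ with $|\Lambda\circ\Theta-\Phi|\le\varepsilon/4$ and the following property. For every network field $W$ on $\Omega=[\frac14,\frac34]^{n-1}\times J$ and all small $\delta>0$, there is an admissible template such that, uniformly on $\Omega$,
$$U=\delta^8\big(W+O(\delta^2)\big),\qquad\lambda_{\max}(H^*(p))=\Lambda(p_n)+O(\delta^2).$$
Moreover, $H^*(p)$ has one eigenvalue (respectively two) above 2, and all others are below 2.

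Finally, network fields approximate arbitrary dynamics robustly (proof in Appendix E). Write $\pi(p)=(8p_j-4)_{j\le k}$.

**Lemma 3.11.** Given $V,J,\Theta$ as above and any sufficiently small $\varepsilon_0>0$, there are a network field $W$ and a compact $P\subset{\rm int}\,\Omega$ such that:
1. $\pi(P)\subset B$, $\pi({\rm int}\,P)\supset{\rm int}\,B$, and $|p_n-\Theta(\pi(p))|\le\varepsilon_0$ on $P$.
2. A piecewise linear curve that starts in ${\rm int}\,P$, and satisfies $\|\dot p-W(p)\|\le\varepsilon_0/64$ while in $P$, never leaves $P$. Its image $z=\pi(p)$ satisfies $\|\dot z-V(z)\|\le\varepsilon_0$.

### 3.4 Proof of Theorems 3.3 and 3.4

We choose the display first, then the network, then $\delta$, and finally $\alpha$.

Take $J,\Theta,\Lambda$ from Lemma 3.10. Choose a small $\varepsilon_0\le\varepsilon$ so that $\Lambda$ varies by at most $\varepsilon/4$ over distance $\varepsilon_0$. Take $W,P$ from Lemma 3.11, and let $P'\subset{\rm int}\,\Omega$ be a compact neighborhood of $P$. Fix $\delta$ so small that
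$$\|\delta^{-8}U-W\|\le\varepsilon_0/128\ \text{ on }\Omega,\qquad|\lambda_{\max}(H^*)-\Phi\circ\pi|\le3\varepsilon/4\ \text{ on }P.\tag{7}$$
Use the data (5), set $\tau=\alpha^2\delta^8$, and let $Z$ be the affine map $m\mapsto\pi(p)$.

Pick a point of ${\rm int}\,P$ whose image under $\pi$ is within $\varepsilon/2$ of $z_0$. Finitely many points serve all $z_0$, so one choice of $\alpha$ will suffice. Consider any sequence as in Lemma 3.8 whose slow coordinate starts within $\alpha$ of this point. For small $\alpha$ we have $p_0^*\in{\rm int}\,P$. Define $\bar p(\tau t)=p_t^*$ when $t$ is a multiple of four, and interpolate linearly.

Suppose that up to such a step $t$, the curve $\bar p$ has stayed in $P$ and the slow coordinate in $P'$. Then $p_t$ is within $O(\alpha)$ of $P$, so the next four slow coordinates also lie in $P'$. By Lemma 3.8.3 and (7), the next segment satisfies
$$\|\dot{\bar p}-W(\bar p)\|\le\varepsilon_0/128+O(\alpha)\le\varepsilon_0/64.$$
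Lemma 3.11 keeps this segment in $P$. By induction, $\bar p$ stays in $P$ forever, and $z=\pi(\bar p)$ is a curve as required in Definition 3.2.

For the weights $(\sqrt{m^{(t)}},0)$, Lemma 3.8.2, (7) and Lemma 3.10 give conditions 1 and 2 of that definition and the eigenvalue count. The weight of $x_1$ moves at every step by at least a constant independent of $\alpha$, so Lemma 3.8.4 gives the inequality in condition 3. Fix $\alpha$ so that all these statements hold with a uniform positive margin.

It remains to allow $u_-\ne0$ and perturbed data. Perturbing $\eta$ only rescales the data. The sequences above stay in a compact set $\mathcal C\subset(0,\infty)^d$ on which every $|x_i\cdot r|<1$ and Lemma 3.1.2 applies. By (1), each step multiplies $u_{+,i}u_{-,i}$ by $1-(x_i\cdot r)^2$. Hence a sufficiently small $u_-$ stays uniformly small as long as $u_+^2\in\mathcal C$. For sufficiently small perturbations, $u_+^2$ then obeys the unperturbed recursion (2) with error at most $\alpha^3$, which keeps it in $\mathcal C$.

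By induction, both properties hold forever and no sign changes. Lemma 3.1.2 and compactness of $\mathcal C$ show that the GFS and its Hessian are perturbed by a uniformly small amount, which the margins absorb. ∎

### 3.5 Proof of Proposition 3.6

Treat $u_{-,i}$ as the weight of an extra feature $-x_i$, and discard zero features. The $x_i$ are now nonzero numbers of both signs, with $x_ir<1$. Interpolate the step by $m_i(s)=m_i(1-x_ir)^{2s}$ for $s\in[0,1]$. By Lemma 3.1.1, the GFS is $m_i^*=m_i(s)e^{\lambda(s)x_i}$, where the smooth function $\lambda(s)$ is determined by $\sum_ix_im_i^*=y$.

Thus $dm_i^*/ds=m_i^*x_iq_i$, with $q_i=2\log(1-x_ir)/x_i+\lambda'(s)$. Concavity of $x\mapsto\log(1-xr)$ makes $q_i$ a nonincreasing function of $x_i$. Differentiating the constraint gives $\sum_im_i^*x_i^2q_i=0$. Chebyshev's sum inequality, with weights $m_i^*x_i^2$, now gives
$$\frac{d(\eta\phi)}{ds}=2\sum_i(m_i^*x_i^2)\,x_iq_i\le0.\qquad∎$$

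## 4 Discussion

In scalar networks, the monotone balances force the GFS to settle. No continuous monotone quantity can play that role in squared regression. Along the bounded runs of Corollary 3.5, any such quantity converges while the GFS keeps circling.

Replacing the top eigenvalue by the trace or another Schatten norm does not help. In Case II of Appendix D.2 we may increase the slope $L$ without changing $N$. All other eigenvalues of $H$ stay below $5/2$, so each of these norms of the Hessian becomes $(1+o(1))\phi$.

Period four matters in our construction. A period-two orbit of (3) is a critical point, in the fast coordinates, of
$$\mathcal A=\tfrac14(\|r_0\|^2+\|r_1\|^2)-\tfrac12\sum_o(\sqrt{m_{o,1}}-\sqrt{m_{o,0}})^2-\tfrac14(\zeta_1-\zeta_0)^\top M(p)^{-1}(\zeta_1-\zeta_0),$$
with the inverse taken on $E$. This is the template version of Litman's functional. Differentiating its critical value in $p$ gives $F=-4\nabla_p\mathcal A$, so the averaged drift decreases $\mathcal A$. Within templates, the motion is thus gradient-like at period two and arbitrary at period four.

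Our data sets have widely separated scales, and the open sets we obtain may be very small. The results do not contradict the Gaussian-data experiments of Kreisler et al. They show that an explanation of those experiments must use properties of the data or the initialization.

Our runs also never converge, but merely assuming that stable minima exist does not restore monotonicity. Append a column $cy$ with small $c>0$. This creates a minimum with $\lambda_{\max}(H)=2c\|y\|^2$, which is as small as we like. If the new weights start small enough, Lemma 3.1.2 preserves the GFS and its sharpness to any accuracy over any prescribed finite horizon.

It remains open how few samples suffice for perpetual cycling, and which data distributions exclude it.

## A Proof of Lemma 3.1

Under GF with $u_-=0$ we have $\dot m_i=-2m_i\,x_i\cdot r$. The function $\sum_i(m_i-m_i^*\log m_i)$ has compact sublevel sets in the open orthant, and its time derivative is $-2\|r\|^2$. By LaSalle's principle, every limit point $\bar m$ is positive and satisfies $X\bar m=y$. GF changes $\log m$ only orthogonally to $\ker X$. Therefore $(\bar m-m^*)\cdot(\log\bar m-\log m^*)=0$, which forces $\bar m=m^*$.

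For the second claim, GF satisfies $\dot r=-Hr$. In a ball around the limit, and for nearby data, $H\succeq cI$ and $\|\dot w\|\le C\|r\|$. A trajectory that comes near the center with a small residual therefore stays in the ball, converges to zero loss, and travels a further distance of at most $C\|r\|/c$. Continuous dependence over finite times completes the proof. ∎

## B Proof of Lemma 3.8

All estimates are uniform for $p\in\Omega$ and fast coordinates near the periodic orbits. An error of norm $\alpha^3$ in $m$ changes each quantity below by $O(\alpha^3)$, so we suppress it.

**Item 1.** By (6), $p_j=2\alpha^2(m_j^++m_j^-)$. Up to an additive constant,
$$\zeta=\sum_l\alpha^2m_l^{\rm e}e_l+\sum_{j,\pm}\alpha m_j^\pm(b_j\pm\nu_j).$$
Substituting $\Delta m_i=m_i(-2x_i\cdot r+(x_i\cdot r)^2)$ gives $\Delta p=O(\alpha)$ and $\Delta\zeta=-M(p)r+O(\alpha)$. So one step equals the frozen map up to $O(\alpha)$.

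By stability and compactness, there is an integer $K$ such that $4K$ frozen steps halve the distance to a cycle point, within a fixed radius and for every $p$. Over $4K$ true steps, $p$ and the cycle move by $O(\alpha)$. The distance $D$ therefore becomes at most $D/2+O(\alpha)$, so it remains $O(\alpha)$.

**Item 2.** The matrix $X$ has rank $N$. Its kernel is thus spanned by the $n$ independent relations
$$\tfrac12(x_j^++x_j^-)-\sum_l\frac{b_{jl}}\alpha(\alpha^2e_l)-\alpha^2\sum_o\gamma_{oj}x_o=0.$$
Pairing them with $\log m$ and adding constants gives the GF invariants
$$s_j=\tfrac12\log(16\alpha^4m_j^+m_j^-)-\frac1\alpha\sum_lb_{jl}\log\frac{2\alpha^4m_l^{\rm e}}{h_l}-\alpha^2\sum_o\gamma_{oj}\log m_o.$$
By (6), $s$ is smooth in $(m_1,m_2,\zeta,p,\alpha)$, including at $\alpha=0$, where it equals $\log p+\Gamma p$. The Jacobian of this limit is ${\rm diag}(1/p)+\Gamma\succ0$.

Zero-loss points have $m_o=a_o(p)$ and $\zeta=0$. By the inverse function theorem, one of them has the same invariants as $m^{(t)}$, and has slow coordinate $p_t^*=p_t+O(\alpha)$. Its entries are positive, so it is the GFS by Lemma 3.1.1. Substituting (5) and (6) into $H$ gives the stated formula.

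**Item 3.** Expand the logarithms in one step of (2). The terms of order $\alpha$ cancel, leaving
$$\Delta s_j=-\alpha^2\Big[2\sum_o\gamma_{oj}x_o\cdot r+(\nu_j\cdot r)^2+(b_j\cdot r)^2+\sum_o\gamma_{oj}\Delta\log m_o\Big]+O(\alpha^3).$$
Sum over four steps and use item 1. The last term in the bracket telescopes to $O(\alpha)$, so $s$ changes by $4\alpha^2F(p_t^*)+O(\alpha^3)$. Evaluated at the two GFS points, the same change equals
$$\big({\rm diag}(1/p_t^*)+\Gamma+O(\alpha)\big)(p_{t+4}^*-p_t^*).$$
Comparing the two expressions proves the claim.

**Item 4.** For the first two weights this follows from item 1. In one step, the others change by $-\sqrt{h_l/2}\,e_l\cdot r+O(\alpha)$ or by $-\frac12\sqrt{p_j}\,(b_j\pm\nu_j)\cdot r+O(\alpha)$. On a periodic orbit of (3) we have $M(p)\langle r\rangle=0$, so $\langle r\rangle\perp E$. The leading terms therefore cancel over four steps. ∎

## C Proof of Lemma 3.9

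With $u=\sqrt m$ and $R=1+a$, the map becomes $f(u)=Ru-u^3$. For $R>2$ it has a positive 2-cycle, given by $u_0u_1=1$ and $u_0^2+u_1^2=R$. Its multiplier is
$$(R-3u_0^2)(R-3u_1^2)=9-2R^2,$$
which crosses $-1$ with nonzero speed at $R=\sqrt5$. The Schwarzian derivative of $f$ is $-(6R+36u^2)/(R-3u^2)^2<0$, so that of $f\circ f$ is negative too.

We use the flip bifurcation theorem (Guckenheimer and Holmes, 1983, Theorem 3.5.1). If the multiplier of a fixed point crosses $-1$ with nonzero speed and the Schwarzian derivative there is negative, then a stable 2-cycle branches off on the side where the fixed point is unstable. Applied to $f\circ f$, it gives a stable cycle of $f$ with least period four, for $a$ slightly above $\sqrt5-1<5/4$.

Least period four means $\hat\xi(\mathrm i)\neq0$. The values $\xi_t$ are close to $(3-\sqrt5)/2$ and $(1-\sqrt5)/2$, so $0<|\xi_t|<1$. Finally, periodicity gives $0=\langle\log(1-\xi)\rangle<-\langle\xi\rangle$. ∎

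## D Proof of Lemma 3.10

We repeatedly use the linear recursion $\rho_{t+1}=(I-M)\rho_t+(m_{t+1}-m_t)f$. Its response to an input $m_t=\omega^t$ is
$$\rho_t=(\omega-1)(M+\omega-1)^{-1}f\,\omega^t.\tag{8}$$

### D.1 A stable two-cycle around a sharp minimum

**Lemma D.1.** Let $0\prec M\prec2I$ and $G_0=2f^\top(2I-M)^{-1}f$. Suppose $\ell G_0>1$ and $2f^\top M^{-1}f\ge G_0$. For small $\kappa>0$, uniformly over compact sets of such $(M,\ell)$, the system
$$m'=m(1-g)^2,\qquad\rho'=(I-M)\rho+(m'-m)f,\qquad g=\kappa(m-\ell)+f\cdot\rho\tag{9}$$
has the stable 2-cycle
$$m_t=Ce^{(-1)^t\theta},\qquad\rho_t=(-1)^t\,2C\sinh\theta\,(2I-M)^{-1}f,$$
where $C=1/(G_0+\kappa)$, $\theta>0$ and $\cosh\theta=(1+\kappa\ell)/(1+\kappa C)$.

*Proof.* By (8), the stated sequences satisfy the equation for $\rho$. They give $1-g_t=e^{-(-1)^t\theta}$, so they also satisfy the equation for $m$. With $T=\tanh\theta$, we have $\kappa=c_0T^2+O(T^4)$, where $c_0=1/(2\ell-2/G_0)>0$.

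At $\kappa=0$ the cycle is a fixed point. Its Jacobian is block triangular, with blocks $1$ and $I-M-2ff^\top/G_0$. The second block has eigenvector $(2I-M)^{-1}f$ with eigenvalue $-1$. By interlacing, its other eigenvalues lie in $(-1,1)$. Hence, for small $\kappa$, only the two multipliers of the cycle near 1 need attention.

Let $G(\omega)=\kappa+(\omega-1)f^\top(M+\omega-1)^{-1}f$. A linearized perturbation $v_t$ of $\log m_t$ satisfies $(1-g_t)(v_{t+1}-v_t)=-2\tilde g_t$, where $\tilde g_t$ is the perturbation of $g_t$. Try $v_t=A_+\omega^t+A_-(-\omega)^t$, with the perturbation of $\rho$ given by (8). Matching coefficients yields, for both signs,
$$(\pm\omega-1+2CG(\pm\omega))A_\pm+T(\pm\omega+1+2CG(\pm\omega))A_\mp=0.$$
Thus $\omega^2$ is a multiplier whenever
$$Q(\omega)Q(-\omega)=T^2,\qquad Q(\omega)=\frac{\omega-1+2CG(\omega)}{\omega+1+2CG(\omega)}.\tag{10}$$

Put $\omega=(1+s)/(1-s)$, so that $|\omega|<1$ exactly when ${\rm Re}\,s<0$. Let $h_i$ be the eigenvalues of $M$ and $f_i$ the coordinates of $f$ in an orthonormal eigenbasis. Let $Y$ take the value $(2-h_i)/h_i$ with probability $2f_i^2/(G_0(2-h_i))$, and put $\bar Y=1/Y$. Our hypothesis says that $\mathbb EY\ge1$. At $\kappa=0$,
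$$CG(\omega)=\mathbb E\frac{Ys}{1+Ys},\qquad CG(-\omega)=\mathbb E\frac1{1+\bar Ys}.$$
Expanding in $s$ gives
$$Q(\omega)=(1+\mathbb EY)\,s\Big[1-s\Big(\mathbb EY+\frac{\mathbb E(Y+Y^2)}{1+\mathbb EY}\Big)+O(s^2)\Big],$$
$$-Q(-\omega)=(1+\mathbb E\bar Y)\,s\Big[1+s\Big(2+\mathbb E\bar Y-\frac{\mathbb E(\bar Y+\bar Y^2)}{1+\mathbb E\bar Y}\Big)+O(s^2)\Big].$$
Their product is $c_2s^2(1+c_3s+O(s^2))$ with $c_2>0$. By Jensen's inequality, $c_3\le2-2\mathbb EY\le0$.

For $\kappa>0$ we still have $Q(-1)=0$, while $Q(1)=\kappa/G_0+O(\kappa^2)$. With $c_1=(1+\mathbb E\bar Y)/G_0>0$, equation (10) therefore reads
$$T^2+c_1\kappa s+c_2s^2(1+c_3s)=O(\kappa^2|s|+\kappa|s|^2+|s|^4).$$
Rescale $s$ by $T$ and apply the implicit function theorem. This gives two roots
$$s=\pm\frac{\mathrm iT}{\sqrt{c_2}}-\frac{c_0c_1-c_3}{2c_2}T^2+O(T^3).$$
Both have negative real part, and they yield two distinct multipliers near 1. ∎

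### D.2 The display

We choose a space $E_D$, vectors $\nu,f\in E_D$, an affine function $\ell$, and a matrix $M_D(s)=M_0+s\nu\nu^\top$ for $s\in J$.

**Case I (Theorem 3.3).** Choose a constant $\ell>0$ with $\max\Phi-2<2\ell<\min\Phi$, and set $\Theta=\Phi-2\ell$. Choose $J\subset(0,2)$ containing $\Theta(B)$ in its interior, with $2\ell+s>2$ on $J$. For small $\varphi>0$, take $E_D=\mathbb R^3$ and
$$M_0={\rm diag}(0,\,2-\varphi^3,\,\varphi^4),\qquad\nu=(1,\varphi^2,0),\qquad f=(1,-\varphi/2,\varphi).$$
Direct calculation gives
$$\nu^\top(2I-M_0)^{-1}\nu=\tfrac12+\varphi,\qquad\nu^\top(2I-M_0)^{-1}f=0.$$
The matrix $M_D(s)$ is positive definite, and the first identity gives $M_D(s)\prec2I$ on $J$ for small $\varphi$. The second identity shows that $(2I-M_D(s))^{-1}f$ is independent of $s$ and orthogonal to $\nu$.

Also, $G_0=1/(2\varphi)+O(1)$ and $f^\top M_D^{-1}f\ge\varphi^{-2}$, so Lemma D.1 applies. As $\varphi\to0$,
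$$2\ell ff^\top+M_D(s)\to{\rm diag}(2\ell+s,\,2,\,0).$$
Thus $s$ controls the top eigenvalue without affecting the cycle.

**Case II (Theorem 3.4).** Take $E_D=\mathbb R^2$, $M_0={\rm diag}(0,1)$, $\nu=(1,0)$ and $f=(0,1)$. Put $L=\max\Phi$, $\ell(s)=Ls$ and $\Theta=(\Phi-1)/(2L)$. Since $2a<5/2$, we can choose $J\subset(0,2)$ containing $\Theta(B)$ in its interior, with $1+2Ls>2a$ on $J$. Here $G_0=2=2f^\top M_D^{-1}f$ and $\ell>1/2$, so Lemma D.1 applies. Moreover,
$$2\ell ff^\top+M_D(s)={\rm diag}(s,\,1+2Ls).$$

In both cases, adjoin a unit vector $e_0\perp E_D$ and set $\tilde x=\sqrt\kappa e_0+f$. Let $\Lambda(s)$ be the top eigenvalue of
$$H_D(s)=2\ell\tilde x\tilde x^\top+M_D(s).$$
The other eigenvalues are below 2 by interlacing. Fix $\varphi$ (in Case I) and then $\kappa$ small enough that $|\Lambda\circ\Theta-\Phi|\le\varepsilon/4$ and the cycle is stable with $0<|g_t|<1$. We also arrange that $\Lambda>2$ in Case I and $\Lambda>2a$ in Case II.

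On the cycle, the residuals $\tilde r_t=\sqrt\kappa(m_t-\ell)e_0+\rho_t$ satisfy $\nu\cdot\tilde r_t=0$. Their sum is a nonzero multiple of $e_0$, and their difference has a nonzero component in $E_D$, so they are linearly independent. In Case I they do not depend on $s$, so there is a fixed vector $q$ with $q\cdot\tilde r_0=q\cdot\tilde r_1=-a/2$. In Case II, put $q=0$.

### D.3 Asymmetric interactions from phase shifts

**Lemma D.2.** For every real $n\times n$ matrix $A'$, there are a diagonal matrix $\bar H$ of size $3+2n$, with diagonal entries in $\{\frac12,1,\frac32\}$, and real vectors $\bar v,\bar b_1,\dots,\bar b_n$ such that, with $R_\omega=(\bar H+\omega-1)^{-1}$,
$$\bar b_j^\top R_{-1}\bar v=0,\qquad\bar b_j^\top R_{\mathrm i}\bar v=e^{\mathrm ij/n},\qquad{\rm Re}\big(e^{\mathrm i(j'-j)/n}\,\bar b_j^\top R_{\mathrm i}\bar b_{j'}\big)=A'_{jj'}.$$

*Proof.* Take $\bar H={\rm diag}(\frac12,1,\frac32)\oplus\frac12I_n\oplus\frac32I_n$ and $\bar v=(1,1,1,0,\dots,0)$. In the first three coordinates, the vectors $R_{-1}\bar v$, ${\rm Re}\,R_{\mathrm i}\bar v$ and ${\rm Im}\,R_{\mathrm i}\bar v$ are nonzero multiples of $(2,3,6)$, $(-1,0,1)$ and $(4,5,4)$. These are linearly independent, so we can choose the first three coordinates of $\bar b_j$ to meet the first two requirements.

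Write $K_{jj'}=\bar b_j^\top R_{\mathrm i}\bar b_{j'}$. Then
$$K=K^0+\frac{-2-4\mathrm i}5S_1+\frac{2-4\mathrm i}5S_2,$$
where $K^0$ is already fixed and $S_1,S_2$ are the Gram matrices of the two remaining blocks.

For $j<j'$, put $\Delta=(j'-j)/n\in(0,\pi/2)$. The last requirement reads
$$\cos\Delta\,{\rm Re}K_{jj'}-\sin\Delta\,{\rm Im}K_{jj'}=A'_{jj'},\qquad\cos\Delta\,{\rm Re}K_{jj'}+\sin\Delta\,{\rm Im}K_{jj'}=A'_{j'j},$$
which is solvable. On the diagonal, only ${\rm Re}K_{jj}$ is prescribed. The coefficients of $S_1$ and $S_2$ are linearly independent over $\mathbb R$, so suitable real symmetric $S_1,S_2$ exist. Adding the same large multiple of $I$ to both makes them Gram matrices and changes only the imaginary diagonal of $K$. ∎

### D.4 Assembling the template

Let $C_*=4|\hat\xi(\mathrm i)|^2$, and apply Lemma D.2 to $A'=A/(2C_*)$. Take the orthogonal sum
$$\mathbb R^N=\mathbb Re_*\oplus\mathbb R^{3+2n}\oplus\mathbb R^{n-1}\oplus(\mathbb Re_0\oplus E_D).$$
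The pairs $(e_l,h_l)$ are the coordinate vectors and nonzero diagonal entries of $\bar H$ and $M_0$. The vectors $\nu_1,\dots,\nu_{n-1}$ are the standard basis of $\mathbb R^{n-1}$, and $\nu_n=\nu$.

Put $(\mu,a_1^0)=(\delta^{-5},a/2)$ in Case I and $(\mu,a_1^0)=(\delta^5,a)$ in Case II. Define
$$b_j=\delta\bar b_j,\qquad v=\delta^2\bar v+\delta^4\sum_{j<n}\sigma_j\nu_j,\qquad x_1=e_*+v+\delta^5q,\qquad x_2=\tilde x/\mu,$$
$$\gamma_{1j}=\frac{C_*\delta^6+c_j\delta^8}{2|\langle\xi\rangle|},\qquad a_2(p)=\mu^2\ell(p_n).$$

**The periodic orbit.** Write $m_2=\mu^2\tilde m$. Write $\mu\tilde\zeta$ and $\mu\tilde r$ for the components of $\zeta$ and $r$ in $\mathbb Re_0\oplus E_D$. Let $\rho$ now denote the component of $r$ in the two middle summands. In both cases,
$$\tilde r=(\tilde m-\ell)\tilde x+\tilde\zeta+\delta^{10}(m_1-a_1)q,$$
$$x_2\cdot r=\tilde x\cdot\tilde r,\qquad x_1\cdot r=m_1-a_1+v\cdot\rho+q\cdot\tilde r.$$
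In these variables the frozen map is polynomial in $\delta$. At $\delta=0$ it is triangular:
- The display evolves by (9).
- On the display's cycle, $x_1\cdot r=m_1-a$, so $m_1$ follows the clock of Lemma 3.9.
- The middle components of $\zeta$ contract linearly, because $M(p)$ has eigenvalues in $(0,2)$ there.

This gives a stable 4-periodic orbit. It persists smoothly for small $\delta$, uniformly on $\Omega$, so the template is admissible.

On the perturbed orbit, (8) gives $\rho=O(\delta^2)$. Hence the display equations hold up to $O(\delta^{10})$. The Jacobian of a stable cycle has no eigenvalue 1, so the display lies within $O(\delta^{10})$ of its unperturbed cycle. The clock equation then holds up to $O(\delta^4)$, and the same argument gives
$$m_{1,t}=a+\xi_t+O(\delta^4),\qquad x_1\cdot r_t=\xi_t+O(\delta^4).$$

**The drift.** By (8),
$$\hat\rho(\omega)=(\omega-1)\hat m_1(\omega)(M(p)+\omega-1)^{-1}v,$$
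with $M(p)$ restricted to the middle summands. In particular, $\hat\rho(1)=0$. On $\mathbb R^{3+2n}$, the inverse equals
$$R_\omega-\delta^2\sum_{j'}p_{j'}R_\omega\bar b_{j'}\bar b_{j'}^\top R_\omega+O(\delta^4).$$
Lemma D.2 therefore gives $b_j\cdot\hat\rho(-1)=O(\delta^7)$ and
$$b_j^\top\hat\rho(\mathrm i)=\delta^3(\mathrm i-1)\hat\xi(\mathrm i)\Big[e^{\mathrm ij/n}-\delta^2\sum_{j'}K_{jj'}e^{\mathrm ij'/n}p_{j'}+O(\delta^4)\Big].$$
For $j<n$, we also have $\nu_j^\top\hat\rho(\omega)=\delta^4\sigma_j(\omega-1)\hat m_1(\omega)/(p_j+\omega-1)$. Consequently, up to errors $O(\delta^{10})$,
$$\langle(b_j\cdot r)^2\rangle=C_*\delta^6-\delta^8(Ap)_j,\qquad-2\gamma_{1j}\langle x_1\cdot r\rangle=C_*\delta^6+\delta^8c_j,$$
$$\langle(\nu_j\cdot r)^2\rangle=\delta^8\sigma_j^2\psi(p_j)\quad(j<n).$$

The two remaining terms of (4) come from the display. First, $(\nu_n\cdot r)^2=\mu^2O(\delta^{20})=O(\delta^{10})$, because $\nu$ is orthogonal to the unperturbed cycle. Second, $\gamma_{2j}$ is zero in Case I and $O(\delta^{10})$ in Case II.

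The terms of order $\delta^6$ cancel, so
$$F_j=\delta^8\big(c_j+(Ap)_j-\sigma_j^2\psi(p_j)\big)+O(\delta^{10}).$$
Since $\Gamma=O(\delta^2)$, we obtain $U=\delta^8(W+O(\delta^2))$.

**The spectrum.** We have
$$H^*(p)=(2a_1^0)\oplus\bar H\oplus{\rm diag}(p_1,\dots,p_{n-1})\oplus H_D(p_n)+O(\delta^2).$$
The first block equals $a<2$ in Case I and $2a\in(2,\Lambda)$ in Case II. Apart from it and $\Lambda(p_n)$, all eigenvalues of the blocks are uniformly below 2. This proves the spectral claims. ∎

## E Proof of Lemma 3.11

We have $\psi'>0$ on $(0,1)$. Let $\chi$ be the inverse of $\psi$ restricted to $[\frac13,\frac23]$. It is smooth, and it is not a polynomial. Otherwise $\chi(\psi(s))=s$ would be an identity of rational functions, contradicting $\psi(s)\to0$ as $s\to\infty$.

Consider the functions $z\mapsto\chi(v\cdot z+b)$ whose argument stays in the domain of $\chi$ for all $z\in B$. Differentiating in $v$ at $v=0$ shows that their closed span contains $\chi^{(i)}(b)$ times every monomial of degree $i$. No derivative of $\chi$ vanishes identically, so the span is dense in $C(B)$.

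We can therefore choose such functions $\chi_j$, indexed by $k<j<n$, and coefficients $A_{ij}$ and $d_j$ with two properties:
- The field with components $(z_i+4)\sum_jA_{ij}\chi_j(z)$ is within $\varepsilon_0/8$ of $V(z)-\varepsilon_0z/2$.
- The function $\tilde\Theta=\sum_jd_j\chi_j$ is within $\varepsilon_0/2$ of $\Theta$.

With $z=\pi(p)$ and a gain $K>0$, define, for $i\le k$ and $k<j<n$,
$$W_i=p_i\sum_jA_{ij}p_j,\qquad W_j=Kp_j\big(\psi(\chi_j(z))-\psi(p_j)\big),\qquad W_n=Kp_n\Big(\sum_jd_jp_j-p_n\Big).$$
Since $\psi\circ\chi_j$ is affine, this is a network field. Let
$$P=\{p:\ \|z\|\le1,\ \ |p_j-\chi_j(z)|\le\varepsilon_1\text{ for }k<j<n,\ \ |p_n-\tilde\Theta(z)|\le\varepsilon_0/2\}.$$
If $\varepsilon_0<{\rm dist}(\Theta(B),\partial J)$ and $\varepsilon_1<1/12$, then $P\subset{\rm int}\,\Omega$ and item 1 holds. Decrease $\varepsilon_1$ until, on $P$,
$$\big\|(8W_i)_{i\le k}-V(z)+\tfrac{\varepsilon_0}2z\big\|\le\frac{\varepsilon_0}4,\qquad\Big|\sum_jd_jp_j-\tilde\Theta(z)\Big|\le\frac{\varepsilon_0}4.$$

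Along a curve as in item 2, $\dot z$ is then within $3\varepsilon_0/8$ of $V(z)-\varepsilon_0z/2$. This gives $\|\dot z-V(z)\|\le\varepsilon_0$. It also gives $z\cdot\dot z\le-\varepsilon_0/8$ when $\|z\|=1$, and it bounds the time derivatives of $\chi_j(z)$ and $\tilde\Theta(z)$ independently of $K$.

When one of the other inequalities defining $P$ is tight, the corresponding $W_j$ or $W_n$ points inward, with magnitude at least a positive constant times $K$. For large $K$, every tight constraint is therefore strictly decreasing along the curve. A curve that starts in the interior thus cannot reach the boundary. ∎
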